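# On Recovering the Network from the Probability Distribution of a Single Agent

Claude

*Autonomous unpublished manuscript*

***Abstract*—As the step-size vanishes, every agent running a diffusion or consensus strategy acquires the Gaussian error distribution of the centralized solution, whatever the topology. We ask how much of the topology remains in the distribution before this limit is taken. We show that, for non-Gaussian gradient noise of several standard types and for almost all symmetric weights on any connected graph, all of it remains. At one sufficiently small step-size, finitely many steady-state moments of one agent determine the number of agents and the entire combination matrix up to relabeling, among networks of bounded size and mixing time. The recovery is Lipschitz stable, uses no temporal information, and applies to nonlinear updates and to LMS adaptation with Gaussian data.**

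***Index Terms*—Diffusion strategy, consensus strategy, steady-state distribution, cumulants, topology identification**

## I. Introduction

Diffusion and consensus strategies let a group of agents solve a common optimization problem by alternating noisy local updates with averaging over neighborhoods. With a constant step-size $\mu$, the iterates settle into a steady-state distribution around the solution $w^o$. Chen and Sayed [1] showed that, as $\mu\to0$, this distribution is approximately

$$\boldsymbol w_{k,i}\sim\mathcal N(w^o,\ \mu\Pi_0) \tag{1}$$

at every agent $k$, where $\mu\Pi_0$ is the covariance of the centralized solution. The topology does not appear in (1). It is also absent from the first-order variance in [2] and from the detection error exponents in [3].

It is noted in [1] that the distribution need not be Gaussian at a positive step-size. This suggests a converse question. Suppose we are given only the steady-state distribution of *one* agent, such as the histogram of one long run with the time order discarded. Can two different networks produce it? The variance cannot settle the matter, since for a scalar iterate it is a single number, while a network of $N$ agents can have order $N^2$ weights. We show that the higher cumulants do settle it: the first correction to the centralized cumulants determines the whole network, including the links between agents far from the observed one.

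Earlier works show that the topology *influences* the distribution. Reference [4] derives a connectivity-dependent correction to the tail probabilities of a linear recursion, and [5] quantifies a related loss in decision-making. Reference [6] describes non-Gaussian local errors on large networks. These works take the network as known. In the inverse direction, the methods reviewed in [7] use time series from a set of agents to recover the links within that set. Closest to our question are [8], [9], which identify linear dynamics from stationary cumulants by using the *joint* distribution of all nodes. We know of no earlier result that recovers a network from the marginal distribution of one node, even for linear updates.

Our starting point is the theorem of Marcinkiewicz [10] that a linear combination of independent, identically distributed (i.i.d.) non-Gaussian variables with all moments reveals the magnitudes of its coefficients. Two obstacles separate it from our goal. First, the iterates are not linear in the data, and the topology enters the $j$th cumulant only at order $\mu^j$, where the nonlinearity cannot be neglected. We treat this with the product formula for cumulants [11] and an expansion around the Hamilton–Jacobi equation familiar from large deviations theory (see [12] for that theory in stochastic-gradient descent). Second, the coefficients come without labels, so that neither the agent nor the time lag behind each one is known. We restore the labels with a theorem of Laurent [13]. Common values of recurrence sequences are studied in this way in [13], [14], and the eigenvector condition we use is related to the controllability of graphs [15].

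## II. Distributed Strategies

We consider the strategies of [1] with a common step-size and a common data distribution:

$$\boldsymbol\phi_{k,i-1}=\sum_{l=1}^N a_{1,lk}\boldsymbol w_{l,i-1} \tag{2}$$

$$\boldsymbol\psi_{k,i}=\sum_{l=1}^N a_{0,lk}\boldsymbol\phi_{l,i-1}-\mu\,\hat s(\boldsymbol\phi_{k,i-1};\boldsymbol\xi_{k,i}) \tag{3}$$

$$\boldsymbol w_{k,i}=\sum_{l=1}^N a_{2,lk}\boldsymbol\psi_{l,i} \tag{4}$$

The iterates lie in $\mathbb R^M$, and the data $\boldsymbol\xi_{k,i}$ are i.i.d. over $k$ and $i$. One of the three combination matrices equals a matrix $A$, and the other two equal $I$. The choices $A_1=A$, $A_0=A$ and $A_2=A$ give combine-then-adapt (CTA) diffusion, consensus, and adapt-then-combine (ATC) diffusion, respectively. With $J\triangleq\mathbb 1\mathbb 1^T/N$, the *centralized* solution is ATC with $A=J$.

The strategy, the step-size, the function $\hat s$ and the data distribution are known. The unknowns are $N$ and $A$. The observed agent has label 1, and $e_1$ denotes the first basis vector.

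Let $s(w)\triangleq\mathbb E\,\hat s(w;\boldsymbol\xi)$, let $w^o$ be its zero, and let $H$ be its Jacobian at $w^o$. Put $g(x;\xi)\triangleq-\hat s(w^o+x;\xi)$ and $\bar g(x)\triangleq\mathbb E\,g(x;\boldsymbol\xi)$. We write $\mathcal A=A\otimes I_M$, and define $\mathcal A_1,\mathcal A_2,\mathcal J$ likewise. The error $\boldsymbol x_i=\mathrm{col}\{\boldsymbol w_{k,i}-w^o\}$ obeys

$$\boldsymbol x_i=\mathcal A^T\boldsymbol x_{i-1}+\mu\,\mathcal A_2^T\,g(\mathcal A_1^T\boldsymbol x_{i-1};\boldsymbol\xi_i) \tag{5}$$

where $g$ acts block by block.

We describe the noise by its cumulant generating series

$$h(x,t)\triangleq\log\mathbb E\,e^{t^Tg(x;\boldsymbol\xi)}=\sum_{j\ge1}h_j(x,t) \tag{6}$$

where $h_j$ is homogeneous of degree $j$ in $t$. All generating series in this paper are formal. Statements about them are read coefficient by coefficient, so no exponential moments are needed. We describe the network by the weights

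$$b_{l,n}\triangleq[A^n]_{l1},\qquad d_{l,n}\triangleq b_{l,n}-1/N \tag{7}$$

A sum $\sum_{l,n}$ runs over $1\le l\le N$, with $n\ge1$ for ATC and $n\ge0$ for the other two strategies.

## III. Modeling Assumptions

The first three assumptions are used to expand the distribution.

*Assumption 1 (Connected network):* The matrix $A$ is doubly stochastic and its spectral norm satisfies $\|A-J\|<1$. For $\gamma<1$, we let $\mathcal K_N(\gamma)$ denote the compact set of $N\times N$ doubly stochastic matrices with $\|A-J\|\le\gamma$. ■

*Assumption 2 (Update vector: Strong monotonicity):* For some $\lambda_L>0$ and all $x,y$, we have $(x-y)^T(s(x)-s(y))\ge\lambda_L|x-y|^2$. ■

*Assumption 3 (Update vector: Smoothness):* The function $\hat s(\cdot\,;\xi)$ is infinitely differentiable. The variables $|\hat s(w^o;\boldsymbol\xi)|$ and $\sup_w\|\nabla^r\hat s(w;\boldsymbol\xi)\|$, $r\ge1$, have moments of all orders. The covariance matrix $R_v$ of $\hat s(w^o;\boldsymbol\xi)$ is nonzero. ■

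The norm condition in Assumption 1 holds on every strongly connected network with positive self-weights. Two further assumptions are used to invert the expansion.

*Assumption 4 (Non-Gaussian gradient noise):* One of the following holds.

(a) The set $S\triangleq\{j\ge2:h_j(0,\cdot)\ne0\}$ satisfies $\sum_{j\in S}1/j=\infty$, and $h_j$ vanishes identically for every $j\ge2$ outside $S$.

(b) The update is LMS with Gaussian data. That is, $g(x;\boldsymbol\xi)=\boldsymbol u(\boldsymbol v-\boldsymbol u^Tx)$ with independent $\boldsymbol u\sim\mathcal N(0,R_u)$ and $\boldsymbol v\sim\mathcal N(0,\sigma^2)$, where $R_u>0$ and $\sigma>0$. ■

Condition (a) holds for any state-dependent noise that has no vanishing cumulant tensor of order $j\ge2$ at $w^o$.

It also holds, for any $s$, when the noise is additive, sub-Gaussian and not Gaussian. Indeed, the moment generating function of a non-Gaussian projection of such noise is entire of order at most two, so it has a zero by Hadamard's theorem. Its logarithmic derivative is then meromorphic, with a Taylor series of finite radius of convergence. If $\sum_{j\in S}1/j$ were finite, Fabry's gap theorem would make the circle of convergence a natural boundary, which is impossible.

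*Assumption 5 (Nondegenerate network):* We have $N\ge2$, the eigenvalues of $A$ are simple, and no left or right eigenvector of $A$ has a zero entry. In addition, one of the following holds.

(a) $A$ is symmetric and positive definite. In this case a *competitor* is any symmetric positive semidefinite matrix, of any size, that satisfies Assumption 1.

(b) $A=I-\tau L$, where $\tau$ is transcendental over the field $\mathbb F$ generated by the entries of $L$, and $I$ is the only permutation matrix that commutes with $A$. In this case a *competitor* is any matrix, of any size, that satisfies Assumption 1. ■

Case (a) can be checked for a given design. For example, it holds for $A=I-L/4$ when $L$ is the Laplacian of a path with $N=2^r$ agents, since the eigenvector entries $\cos(\pi j(2l-1)/2N)$, $0\le j<N$, never vanish. Case (b) allows directed networks, and its transcendence requirement excludes only countably many $\tau$ for each $L$. Corollary 1 shows that it is the typical case on every connected undirected graph with $N\ge3$.

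## IV. Summary of Main Result

Let $\kappa_j(A)$ be the $j$th cumulant tensor of agent 1 in steady state, and let $\kappa_j^c$ be that of the centralized solution. We write $\kappa_j[z]$ for the $j$th cumulant of the projection on $z\in\mathbb R^M$.

Put $\bar h(x,z)\triangleq Nh(x,z/N)$, and let $\varphi_0(z)$ be the series, with no terms of degree below two, that solves

$$\bar h(\nabla\varphi_0(z),z)=0 \tag{8}$$

This series exists and is unique. Its part $p$ of degree $j$ enters the degree-$j$ part of (8) only through the map $p\mapsto-z^TH\nabla p$. This map is invertible, because its eigenvalues are sums of $j$ eigenvalues of $-H$, all of which have negative real part. The quadratic part of $\varphi_0$ is $\frac12z^T\Pi_0z$ with $H\Pi_0+\Pi_0H^T=R_v/N$, in agreement with (1).

Lemma 3 will show that the first correction to the centralized cumulants is

$$\sum_{j\ge1}\frac{\kappa_j(A)[z]-\kappa_j^c[z]}{j!\,\mu^j}=\Gamma_A(z)+O(\mu),\qquad\Gamma_A(z)\triangleq\sum_{l,n}h\big(\nabla\varphi_0(z),\,b_{l,n}z\big) \tag{9}$$

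The last sum converges by (8), since $b_{l,n}\to1/N$ geometrically. For LMS with Gaussian data, it takes the closed form

$$\Gamma_A(z)=-\frac12\sum_{l,n}\log\big(1-b_{l,n}d_{l,n}\,\sigma^2z^TR_uz\big) \tag{10}$$

To compare two networks, define

$$D_{m,\mu}(A,A')\triangleq\max_{2\le j\le m}\frac{\|\kappa_j(A)-\kappa_j(A')\|}{\mu^j},\qquad\mathrm{dist}(A,A')\triangleq\min_P\|A-P^TA'P\|$$

where $P$ ranges over the permutation matrices that fix agent 1. Theorem 1 will establish that, for a finite $m$ and every sufficiently small $\mu$,

$$c\cdot\mathrm{dist}(A,A')\ \le\ D_{m,\mu}(A,A')\ \le\ C\cdot\mathrm{dist}(A,A') \tag{11}$$

with positive constants that do not depend on $\mu$ or on the competitor $A'\in\mathcal K_N(\gamma)$.

The upper bound refines the topology independence in [1]: changing the network moves the $j$th cumulant by at most order $\mu^j$. The lower bound says that every change, other than a relabeling, is visible at this order.

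## V. Arguments and Analysis

The argument has three steps:

- We prove (9), with a remainder that is small together with its Lipschitz constant in $A$ (Lemmas 1–3).
- We show that $\Gamma_A$ reveals the numbers $d_{l,n}$ without their labels (Lemma 4).
- We restore the labels and recover $A$ (Lemma 5).

In the first step, Assumptions 1–3 are in force and $A$ ranges over $\mathcal K=\mathcal K_N(\gamma)$. Positive constants $c,C$ may change from line to line, but do not depend on $\mu$ or on $A\in\mathcal K$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\check x\triangleq x-\mathcal Jx$. The existence part of the first lemma follows the coupling method of [16].

*Lemma 1 (Moments and coupling):* For each $p\ge2$ and all sufficiently small $\mu$, recursion (5) converges to a unique stationary distribution. The stationary errors $\boldsymbol x,\boldsymbol x'$ of any $A,A'\in\mathcal K$ can be coupled so that

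$$\|\boldsymbol x\|_p\le C\sqrt\mu,\qquad\|\boldsymbol x-\boldsymbol x'\|_p\le C\sqrt\mu\,\|A-A'\| \tag{12}$$

*Proof:* Let $\mathcal M_A(x)=\mathcal A^Tx+\mu\mathcal A_2^T\bar g(\mathcal A_1^Tx)$ and $\Delta=x-y$. We have $|\mathcal A^T\Delta|^2\le|\mathcal J\Delta|^2+\gamma^2|\check\Delta|^2$ and $|\mathcal A_2\mathcal A^T\Delta-\mathcal A_1^T\Delta|\le2|\check\Delta|$. By Assumptions 2 and 3, the cross term in $|\mathcal M_A(x)-\mathcal M_A(y)|^2$ is therefore at most $-2\mu\lambda_L|\mathcal J\Delta|^2+C\mu|\check\Delta||\Delta|$. For small $\mu$, this gives

$$|\mathcal M_A(x)-\mathcal M_A(y)|^2\le(1-c\mu)|\Delta|^2-c|\check\Delta|^2 \tag{13}$$

Let $\delta=\|A-A'\|$. The difference $\mathcal M_A(y)-\mathcal M_{A'}(y)$ consists of $(\mathcal A-\mathcal A')^T\check y$, which is annihilated by $\mathcal J$, and a vector of norm at most $C\mu\delta|y|$. The component of $\mathcal M_A(x)-\mathcal M_A(y)$ in the kernel of $\mathcal J$ has norm at most $|\check\Delta|+C\mu|\Delta|$. Young's inequality and (13) then yield

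$$|\mathcal M_A(x)-\mathcal M_{A'}(y)|^2\le(1-c\mu)|\Delta|^2+C\delta^2(|\check y|^2+\mu|y|^2) \tag{14}$$

We add the noise through the standard inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, valid when $\mathbb E[Y|X]=0$. (The function $t\mapsto\|X+tY\|_p^2$ has zero slope at $0$ and second derivative at most $2(p-1)\|Y\|_p^2$.) The centered part of one step from $x$ has $L^p$ norm at most $C\mu(1+|x|)$. For the difference of two chains driven by the same data, the corresponding bound is $C\mu(|\Delta|+\delta+\delta|y|)$.

Taking $A'=A$ shows that the transition kernel contracts the $p$-Wasserstein distance, which gives existence, uniqueness and convergence. Inequality (13) with $y=0$ gives $\|\boldsymbol x\|_p^2\le C\mu$. From (5) we get $\|\check{\boldsymbol x}\|_p\le\gamma\|\check{\boldsymbol x}\|_p+C\mu$, so that $\|\check{\boldsymbol x}\|_p\le C\mu$. For two chains started from their stationary distributions, (14) now gives

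$$\|\boldsymbol\Delta_i\|_p^2\le(1-c\mu)\|\boldsymbol\Delta_{i-1}\|_p^2+C\mu^2\delta^2$$

Letting $i\to\infty$ bounds their Wasserstein distance by $C\sqrt\mu\,\delta$. ∎

From now on, $O(\mu^q)$ denotes a function of $A\in\mathcal K$ whose supremum *and Lipschitz constant* are at most $C\mu^q$ for small $\mu$. Such bounds can be added and multiplied in the usual way. For a series, the constant and the range of $\mu$ may depend on the coefficient.

Call a smooth function *tame* if it and all its derivatives grow at most polynomially. The coefficients of each $h_j$ are tame. By (12), any tame $f$ whose derivatives of order less than $q$ vanish at zero satisfies

$$\mathbb E f(\boldsymbol x)=O(\mu^{q/2}) \tag{15}$$

The same holds for tame functions of the pair $(\boldsymbol x,\mathcal A_1^T\boldsymbol x)$, which also obeys (12).

Let $K(t)\triangleq\log\mathbb E\,e^{t^T\boldsymbol x}$. Conditioning on the previous state in (5) gives

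$$K(t)=\log\mathbb E\exp\big\{(\mathcal At)^T\boldsymbol x+F(\boldsymbol x,\mu t)\big\},\qquad F(x,\lambda)\triangleq\sum_{l=1}^Nh\big([\mathcal A_1^Tx]_l,[\mathcal A_2\lambda]_l\big) \tag{16}$$

*Lemma 2 (Size of the cumulants):* The joint cumulant tensors $\mathcal C_r$ of $\boldsymbol x$ satisfy $\mathcal C_1=O(\mu)$ and $\mathcal C_r=O(\mu^{r-1})$ for $r\ge2$.

*Proof:* Write $\bar g(x)=-Hx+\tilde g(x)$, where $\tilde g$ vanishes to second order at zero, and let $\mathcal B=\mathcal A^T-\mu(A_1A_2)^T\otimes H$. For $n\ge1$ we have $\mathcal B^n=J\otimes(I-\mu H)^n+\check{\mathcal B}^n$, where $\check{\mathcal B}=(I-\mathcal J)\mathcal B$ has norm at most $\gamma+C\mu$. Hence $\mathcal B^n$ and its Lipschitz constant are bounded by $C(1-c\mu)^n$.

The degree-$m$ part of (16) has the form $\mathcal C_m=\mathcal B^{\otimes m}\mathcal C_m+\mathcal R_m$. Summing the geometric series shows that

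$$\mathcal R_m=O(\mu^{q+1})\quad\Longrightarrow\quad\mathcal C_m=O(\mu^q) \tag{17}$$

The remainder $\mathcal R_m$ is a finite sum of joint cumulants of $k\le m$ variables of the following types:

1. $t^T\mathcal B\boldsymbol x$;
2. $\mu[\mathcal A_2t]_l^T\,\tilde g([\mathcal A_1^T\boldsymbol x]_l)$;
3. $\mu^jh_j([\mathcal A_1^T\boldsymbol x]_l,[\mathcal A_2t]_l)$ with $j\ge2$.

Their degrees in $t$ add up to $m$, and not all of them are of the first type. The explicit factor $\mu^\nu$ in each term therefore has $\nu\ge m-k+1$.

Bound (15) gives $\mathcal R_1=O(\mu^2)$, so $\mathcal C_1=O(\mu)$. We now prove by induction on $q$ that

$$\mathcal C_r=O(\mu^{\min(r-1,q)})\quad\text{for all }r\ge2 \tag{18}$$

Since (15) gives $\mathcal C_r=O(\mu^{r/2})$, this holds for $q=1$.

Assume (18), and consider a joint cumulant of $k$ tame functions. By (15), replacing them by Taylor polynomials of degree $2q+1$ causes an error $O(\mu^{q+1})$. Constant terms drop out when $k\ge2$. By [11], a joint cumulant of $k$ monomials is a sum over the partitions of their linear factors that connect all $k$ monomials, each partition contributing the product of the cumulants of its blocks $V$. Connectedness implies $\sum_V(|V|-1)\ge k-1$. Each block contributes a factor that is both $O(\mu)$ and $O(\mu^{\min(|V|-1,q)})$.

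It follows that a partition with two or more blocks contributes $O(\mu^{\min(k-1,q+1)})$. The one-block partition contributes an entry of $\mathcal C_r$, where $r\ge k$ is the total degree of the monomials. In particular, the whole joint cumulant is $O(\mu^{\min(k-1,q)})$.

It remains to show that $\mathcal C_m=O(\mu^{q+1})$ for $m\ge q+2$. This follows from (15) when $m\ge2q+2$, and we proceed downward in $m$. A term of $\mathcal R_m$ with $\nu\ge2$ is $O(\mu^{\min(\nu+k-1,\nu+q)})=O(\mu^{q+2})$. A term with $\nu=1$ has $k=m$ and contains $\tilde g$, so its total degree is at least $m+1$. Its one-block partitions are $O(\mu^{q+1})$ by the downward induction, and so are its other partitions because $m-1\ge q+1$. Thus $\mathcal R_m=O(\mu^{q+2})$, and (17) completes the induction. ∎

*Lemma 3 (First correction):* Expansion (9) holds, and $\kappa_2(A)=\mu\Pi_0+O(\mu^2)$.

*Proof:* By Lemma 2, the series $\Phi(\lambda)\triangleq\mu K(\lambda/\mu)$ is $O(1)$, and its linear part is $O(\mu)$. Identity (16) becomes

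$$\Phi(\lambda)-\Phi(\mathcal A\lambda)=\mu\log\mathbb E_\lambda\,e^{F(\boldsymbol x,\lambda)},\qquad\mathbb E_\lambda f\triangleq\frac{\mathbb E[f(\boldsymbol x)e^{(\mathcal A\lambda)^T\boldsymbol x/\mu}]}{\mathbb E[e^{(\mathcal A\lambda)^T\boldsymbol x/\mu}]}$$

Terms of degree at most $m$ in $\lambda$ contain at most $m$ factors $1/\mu$. By (15), replacing each $h_j$ by its Taylor polynomial of degree $2m+3$ in $x$ changes these terms of the right side by $O(\mu^3)$. We may therefore treat the $h_j$ as polynomials.

On polynomials, $\mathbb E_\lambda$ acts as an expectation with cumulants $\mu^{r-1}(\nabla^r\Phi)(\mathcal A\lambda)$. With $y=(\nabla\Phi)(\mathcal A\lambda)$ and $Q=(\nabla^2\Phi)(\mathcal A\lambda)$, it follows that $\mathbb E_\lambda f=f(y)+\frac\mu2\mathrm{tr}(Q\nabla^2f(y))+O(\mu^2)$. Applying this to the coefficients of $e^F$ and taking logarithms, we get

$$G(\lambda)\triangleq\frac{\Phi(\lambda)-\Phi(\mathcal A\lambda)}{\mu}=F(y,\lambda)+\frac\mu2\mathrm{tr}\big\{Q\,(F_{xx}+F_xF_x^T)(y,\lambda)\big\}+O(\mu^2) \tag{19}$$

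Let $z=\sum_l\lambda_l$ and $\varphi(z)\triangleq\Phi(\mathbb 1\otimes z/N)$. Since $\mathcal A^n\to\mathcal J$ and $G(\mathcal J\lambda)=0$, telescoping gives

$$\Phi(\lambda)=\varphi(z)+\mu\Psi(\lambda),\qquad\Psi(\lambda)=\sum_{n\ge0}\big[G(\mathcal A^n\lambda)-G(\mathcal J\lambda)\big] \tag{20}$$

The matrices $A^n-J$ and their Lipschitz constants decay geometrically, so this summation preserves bounds of the form $O(\mu^q)$. In particular $\Psi=O(1)$, and

$$y=\mathbb 1\otimes\nabla\varphi(z)+\mu(\nabla\Psi)(\mathcal A\lambda),\qquad Q=\mathbb 1\mathbb 1^T\otimes\nabla^2\varphi(z)+O(\mu)$$

Now evaluate (19) at $\lambda=\mathbb 1\otimes z/N$. The series $\Psi$ vanishes on this subspace, so the blocks of $\nabla\Psi$ sum to zero there, and so do those of $\mathcal A_1^T\nabla\Psi$. The first-order contribution of $\mu\nabla\Psi$ to $F(y,\lambda)$ therefore cancels, leaving

$$\bar h(\nabla\varphi,z)+\frac\mu2\mathrm{tr}\big\{\nabla^2\varphi\,(\bar h_{xx}+\bar h_x\bar h_x^T)(\nabla\varphi,z)\big\}=O(\mu^2) \tag{21}$$

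The left side involves the network only through $\varphi$.

This equation is stable in the following sense. Let $\varphi,\tilde\varphi$ be $O(1)$ series with no constant terms and with linear parts $O(\mu)$. If $\bar h(\nabla\varphi,z)-\bar h(\nabla\tilde\varphi,z)=O(\mu^q)$, then $\varphi-\tilde\varphi=O(\mu^q)$. To see this, suppose the claim holds in degrees below $j$, and let $p$ be the degree-$j$ part of $\varphi-\tilde\varphi$. The degree-$j$ part of the hypothesis says that an $O(\mu)$ perturbation of the invertible map $p\mapsto-z^TH\nabla p$ sends $p$ to $O(\mu^q)$. Hence $p=O(\mu^q)$.

Comparing (21) with (8) now gives $\varphi=\varphi_0+O(\mu)$, which with (20) proves the statement about $\kappa_2$. We may then replace $\varphi$ by $\varphi_0$ in the trace term of (21). The series $\varphi^c$ of the centralized solution satisfies the same equation, so $\varphi=\varphi^c+O(\mu^2)$.

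The left side of (9) equals $[\Phi(e_1\otimes z)-\varphi^c(z)]/\mu=\Psi(e_1\otimes z)+O(\mu)$. Substituting $G(\lambda)=F(\mathbb 1\otimes\nabla\varphi_0(z),\lambda)+O(\mu)$ into (20), and using (8), gives (9). ∎

We turn to the second step. Let $\mathcal D(A)$ be the multiset of the nonzero numbers $d_{l,n}$. We write $\mathcal D(A)\approx\mathcal D(A')$ if the two multisets agree after finitely many elements are removed from each. A dot denotes the derivative at $A$ in a direction $E$ with zero row and column sums.

*Lemma 4 (Unlabeled weights):* Let Assumptions 1–4 hold, and let $A,A'\in\mathcal K$ with $N\ge2$.

(i) If $\Gamma_A=\Gamma_{A'}$, then $\mathcal D(A)\approx\mathcal D(A')$.

(ii) If $\dot\Gamma_A=0$, then $\sum_{(l,n):\,d_{l,n}=d}\dot d_{l,n}=0$ for every $d\ne0$ that is close enough to zero.

*Proof:* Under Assumption 4(a), equation (8) and $\sum_ld_{l,n}=0$ give

$$\Gamma_A(z)=\sum_{j\in S}T_j(A)\,h_j(\nabla\varphi_0(z),z),\qquad T_j(A)\triangleq\sum_{l,n}\big(b_{l,n}^j-N^{-j}\big)$$

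The series multiplying $T_j$ starts with the nonzero term $h_j(0,z)$ of degree $j$. By induction on the degree, $\Gamma_A$ determines $T_j(A)$ for all $j\in S$. In the same way, $\dot\Gamma_A=0$ forces $\dot T_j=0$ for all $j\in S$.

By the Müntz–Szász theorem, a finite signed measure on $[0,1]$ that annihilates $b^{j-1}$ for all $j\in S$ vanishes on $(0,1]$. Now

$$T_j(A)=j\int_0^1b^{j-1}\omega_A(b)\,db,\qquad\omega_A(b)\triangleq\sum_{l,n}\big(\mathbb I\{b<b_{l,n}\}-\mathbb I\{b<1/N\}\big)$$

and $\omega_A$ is integrable. In (i) we therefore have $\omega_A=\omega_{A'}$ almost everywhere. The jump of $\omega_A$ at a point of $(0,1)\setminus\{1/N\}$ counts the weights equal to that point, which proves (i). For (ii), apply the same theorem to the measure with mass $\dot d_{l,n}$ at each $b_{l,n}$.

Under Assumption 4(b), a Gaussian integral gives

$$h(x,t)=-\tfrac12\log\big[(1+t^TR_ux)^2-(t^TR_ut)(\sigma^2+x^TR_ux)\big]$$

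At $x=\sigma^2z/(2N)$ and $t=bz$, the bracket equals $1-b(b-1/N)\sigma^2z^TR_uz$. Taking $b=1/N$ shows that $\varphi_0(z)=\sigma^2|z|^2/(4N)$ solves (8), and (10) follows.

Put $\beta_{l,n}=b_{l,n}d_{l,n}$. The coefficients of (10) give all moments of the finite, compactly supported signed measure with mass $\beta_{l,n}$ at each $\beta_{l,n}$. They therefore determine the multiset of nonzero $\beta_{l,n}$. Likewise, $\dot\Gamma_A=0$ forces the measure with mass $\dot\beta_{l,n}$ at each $\beta_{l,n}$ to vanish. All but finitely many $b_{l,n}$ exceed $1/(2N)$, where $b\mapsto b(b-1/N)$ has positive derivative. Both claims follow. ∎

For the third step, we call upon the following consequence of [13, Théorème 1].

*Laurent's theorem:* Let $p_1,\dots,p_r$ be complex polynomials in $k$ variables, let $\theta_1,\dots,\theta_r\in(\mathbb C\setminus\{0\})^k$, and write $\theta_i^n=\prod_j\theta_{ij}^{n_j}$ for $n\in\mathbb Z^k$. Fix a partition of $\{1,\dots,r\}$. Suppose that, for infinitely many $n$, the sum of the terms $p_i(n)\theta_i^n$ over each block vanishes, while no nonempty proper subsum within a block vanishes. Then there is a nonzero $a\in\mathbb Z^k$ such that $\theta_i^a=\theta_j^a$ whenever $i$ and $j$ lie in the same block.

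Every vanishing sum splits into minimal vanishing subsums, so every zero of $\sum_ip_i(n)\theta_i^n$ is associated with such a partition.

*Lemma 5 (Restoring the labels):* Let $A$ satisfy Assumptions 1 and 5.

(i) For all large $n$, the value $d_{l,n}$ is nonzero and is attained at no other pair of indices.

(ii) If a competitor $A'$ of size $N$ satisfies $\mathcal D(A')\approx\mathcal D(A)$, then $\mathrm{dist}(A,A')=0$.

*Proof:* Let $\rho_2,\dots,\rho_N$ be the eigenvalues of $A$ other than one. Expanding $e_1$ in eigenvectors gives

$$d_{l,n}=\sum_{j=2}^N\alpha_{lj}\rho_j^n \tag{22}$$

The columns of $[\alpha_{lj}]$ are right eigenvectors, and all $\alpha_{lj}$ are nonzero by Assumption 5. These columns form a basis together with $\mathbb 1$, so the rows $\alpha_l$ are distinct. Products and powers of vectors below are entrywise.

In case (a), $\alpha_{lj}=U_{lj}U_{1j}$ for an orthogonal eigenvector matrix $U$, so that

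$$\sum_{j\ge2}\alpha_{lj}^2/\alpha_{1j}=1-1/N\quad\text{for every }l \tag{23}$$

In case (b), the $\alpha_{lj}$ are algebraic over $\mathbb F$. Also $\rho_j=1-\tau\ell_j$, where the $\ell_j$ are distinct, nonzero and algebraic over $\mathbb F$, so each $\rho_j$ is transcendental over $\mathbb F$.

In both cases $0<|\rho_j|<1$, and no ratio $\rho_i/\rho_j$ with $i\ne j$ is a root of unity. Moreover, by (23) in case (a) and by transcendence in case (b), we have for integers $r$:

$$\alpha_l=\alpha_k\rho^r\quad\Longrightarrow\quad r=0\text{ and }l=k \tag{24}$$

Laurent's theorem in one variable shows that (22) has finitely many zeros.

*Coincidences.* Let $A'$ be a competitor of size $N$. For $n'\ge N$, we can write $d'_{l',n'}=\sum_ip_{l'i}(n')(\rho_i')^{n'}$. Here the $p_{l'i}$ are polynomials, and the $\rho_i'$ are the distinct nonzero eigenvalues of $A'-J$, of which there are at most $N-1$. Suppose that

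$$d_{l,n}=d'_{l',n'}\ne0 \tag{25}$$

has infinitely many solutions. Both sides tend to zero, so only finitely many solutions have $n'<N$. Sort the others by $l$, by $l'$, and by a partition of the terms of $d_{l,n}-d'_{l',n'}$ into minimal vanishing subsums.

For each infinite class, Laurent's theorem supplies a nonzero pair $(a,a')$. Some block contains terms from both sides, because $d_{l,n}\ne0$. Thus $\rho_j^a=(\rho_i')^{a'}$ for some $i,j$. Since both moduli lie in $(0,1)$, we may take $a,a'>0$. No block can then contain two of the $\rho_j$, and no $\rho_j$ can form a block by itself. Consequently there are exactly $N-1$ numbers $\rho_i'$, the matrix $A'$ is diagonalizable, the polynomials are constants $\alpha'_{l'i}$, and the blocks are pairs.

Number the eigenvalues so that $\rho_j^a=(\rho_j')^{a'}$ for all $j$. This numbering is the same for all infinite classes. Indeed, the largest moduli fix the ratio $a/a'$, so a common pair $(a,a')$ can be used, and the numbers $\rho_j^a$ are distinct. We conclude that all but finitely many solutions of (25) satisfy the vector identity

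$$\alpha_l\rho^n=\alpha'_{l'}(\rho')^{n'} \tag{26}$$

When $A'=A$, we have $a=a'$ and $\rho'=\rho$, so (24) and (26) prove (i).

*Eigenvalues.* Now assume $\mathcal D(A')\approx\mathcal D(A)$, so that (25) has infinitely many solutions. Each row $\alpha_l'$ is nonzero, since its entries sum to $d'_{l,0}\ne0$. No ratio of two distinct $\rho_j'$ is a root of unity, so $d'_{l,n}$ also has finitely many zeros. By (26), the multisets of vectors

$$\Xi=\{\alpha_l\rho^n\},\qquad\Xi'=\{\alpha_l'(\rho')^n\}$$

agree up to finitely many elements. In particular, all $\alpha'_{lj}$ are nonzero.

As $\epsilon\to0$, the number of vectors in $\Xi$ whose $j$th entry exceeds $\epsilon$ in modulus is asymptotic to $N\log\epsilon/\log|\rho_j|$. The same count for $\Xi'$ gives $|\rho_j'|=|\rho_j|$. Hence $a=a'$, and $\rho'=\zeta\rho$ for a vector $\zeta$ of roots of unity.

*Case (a).* Here $A'$ is positive semidefinite, so $\rho'=\rho$. Each row of $\alpha'$ then has the form $\alpha_l'=\alpha_{\pi(l)}\rho^{r_l}$ with $r_l\in\mathbb Z$. The entries of $\alpha_1'$ are positive, whereas those of $\alpha_k$ sum to $-1/N$ when $k\ne1$. Thus $\pi(1)=1$. The entries of both $\alpha_1$ and $\alpha_1'$ sum to $1-1/N$, so $r_1=0$.

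Identity (23), applied to both matrices, now gives $r_l=0$ for every $l$. The rows of $\alpha'$ are distinct, so $\pi$ is a permutation. After this relabeling, $A$ and $A'$ have the same eigenvalues and eigenvectors.

*Case (b).* For large $n$, the vector $\alpha_l\rho^n$ lies in $\Xi'$, and so $\alpha_l\rho^n\rho'$ lies in $\Xi$. Hence $\zeta\alpha_l=\alpha_k\rho^r$ for some $k$ and $r$, and transcendence gives $r=0$. Multiplication by $\zeta$ thus permutes the rows of $\alpha$. The corresponding permutation matrix is diagonal in the eigenbasis of $A$, so it commutes with $A$ and must be $I$. Therefore $\rho'=\rho$.

The $N$ sets $\{\alpha_l\rho^r:r\in\mathbb Z\}$ are disjoint by (24), and each of them meets $\Xi'$. We can therefore relabel the agents of $A'$ so that $\alpha_l'=\alpha_l\rho^{r_l}$ for all $l$. Let $k$ be the new label of its observed agent.

The columns of $\alpha'$ sum to zero, so $\sum_l\alpha_{lj}\rho_j^{r_l}=0$. By transcendence, $\sum_{l:\,r_l=r}\alpha_{lj}=0$ for every $r$ and $j$. The indicator vector of $\{l:r_l=r\}$ thus annihilates all $N-1$ columns of $\alpha$, and must be a multiple of $\mathbb 1$. Hence the $r_l$ share one value $r$, and $A'=A$. Finally, the columns of $\alpha'$ are now the components of $e_k$ along the eigenvectors of $A$, so their entries are algebraic over $\mathbb F$. This forces $r=0$, and then $k=1$. ∎

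Lemmas 3–5 together yield the main theorem.

*Theorem 1 (One agent determines the network):* Let Assumptions 1–5 hold, and fix $\bar N\ge N$ and $\gamma$ with $\|A-J\|\le\gamma<1$. There exist an integer $m$ and constants $c,C,\mu_0>0$ such that, for every $0<\mu\le\mu_0$ and every competitor $A'\in\mathcal K_{N'}(\gamma)$ with $N'\le\bar N$:

(i) if $N'\ne N$, then $D_{m,\mu}(A,A')\ge c/\mu$;

(ii) if $N'=N$, then (11) holds.

In particular, if the first $m$ steady-state moments of agent 1 agree under $A$ and $A'$ at a single step-size $\mu\le\mu_0$, then $N'=N$ and $A'=A$ up to a relabeling of agents $2,\dots,N$.

*Proof:* Let $\Pi\ne0$ solve $H\Pi+\Pi H^T=R_v$. By Lemma 3, $\kappa_2(A')=\mu\Pi/N'+O(\mu^2)$ for each of the finitely many sizes $N'$. This proves (i).

For (ii), let $\Gamma^m_A$ be the vector of coefficients of $\Gamma_A$ of degrees $2,\dots,m$. By geometric convergence in (9), it is a smooth function on the set of matrices with unit row and column sums and $\|A-J\|<1$. It is also invariant under relabelings that fix agent 1.

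Suppose $\dot\Gamma_A=0$ in a direction $E$. Lemmas 4(ii) and 5(i) give $\dot d_{l,n}=0$ for all $l$ and all large $n$. Differentiating $A^{n+1}e_1=A\cdot A^ne_1$ then gives $EA^ne_1=0$ for all large $n$. These vectors $A^ne_1$ span $\mathbb R^N$ by (22), so $E=0$.

The kernels of the derivatives of $\Gamma^m$ at $A$ thus decrease to $\{0\}$ as $m$ grows, and the derivative is injective for some finite $m$. Consequently,

$$|\Gamma^m_{A'}-\Gamma^m_A|\ge c\cdot\mathrm{dist}(A,A') \tag{27}$$

whenever $\mathrm{dist}(A,A')$ is less than some $\eta>0$.

The competitors in $\mathcal K_N(\gamma)$ at distance at least $\eta$ form a compact set. By Lemmas 4(i) and 5(ii), this set is covered by the increasing open sets $\{A':\Gamma^m_{A'}\ne\Gamma^m_A\}$, so one of them contains it. After increasing $m$ and decreasing $c$, inequality (27) holds for all competitors in $\mathcal K_N(\gamma)$.

Relabel $A'$ so that $\|A-A'\|=\mathrm{dist}(A,A')$, which leaves its cumulants unchanged. The remainder in (9) has Lipschitz constant at most $C\mu$. Subtracting the expansions for $A$ and $A'$ therefore gives

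$$(c-C\mu)\,\mathrm{dist}(A,A')\le D_{m,\mu}(A,A')\le C\,\mathrm{dist}(A,A')$$

which is (11) for small $\mu$. ∎

*Corollary 1 (Every topology):* Fix a connected undirected graph with $N\ge3$. Let $A$ be symmetric and doubly stochastic, with positive self-weights and with positive off-diagonal entries exactly on the edges. For almost every choice of the edge weights, Assumption 5(b) holds. Under Assumptions 2–4, Theorem 1 then applies at every agent, against both directed and undirected competitors.

*Proof:* Almost every choice of weights is algebraically independent over $\mathbb Q$. For such a choice, let $\tau$ be one edge weight and put $L=(I-A)/\tau$. Then $\tau$ is transcendental over the field generated by the entries of $L$. A permutation that commutes with $A$ maps each edge to itself, because the weights are distinct. It therefore fixes every agent with two or more neighbors, and hence all agents.

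The eigenvalue and eigenvector conditions say that $\det[e_k,Ae_k,\dots,A^{N-1}e_k]\ne0$ for all $k$. These are integer polynomials in the weights, so it suffices to find one weighted Laplacian on a spanning tree with simple eigenvalues and nowhere-vanishing eigenvectors. We add one leaf at a time, in the spirit of [17].

Attach a leaf with a small weight $\epsilon$ to a tree on $n$ nodes that has this property. The nonzero eigenvalues stay simple, and their eigenvectors stay nonzero on the old nodes. They are also nonzero at the leaf, since otherwise the eigenvalue equation there would make them vanish at its neighbor. The two remaining eigenvalues are zero, with eigenvector $\mathbb 1$, and a small positive number whose eigenvector tends to a multiple of $(1,\dots,1,-n)$ as $\epsilon\to0$. ∎

For the linear recursion used for distributed detection in [3], [4], the restrictions on $\mu$, $\bar N$ and $\gamma$ can all be removed.

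*Theorem 2 (Any step-size for linear updates):* Consider ATC with $\hat s(w;\xi)=w-\xi$, where $\boldsymbol\xi$ is non-Gaussian and has moments of all orders. Let $0<\mu<1$, and let $A$ satisfy Assumptions 1 and 5. Any competitor that gives agent 1 the same steady-state distribution has size $N$ and satisfies $\mathrm{dist}(A,A')=0$.

*Proof:* The steady-state iterate is distributed as $\sum_{l,n}\theta_{l,n}\boldsymbol\xi_{l,n}$, where $\theta_{l,n}=\mu(1-\mu)^{n-1}b_{l,n}$. Its $j$th cumulant is that of $\boldsymbol\xi$ multiplied by $\sum_{l,n}\theta_{l,n}^j$. By [10], a non-Gaussian variable with all moments has infinitely many nonzero cumulants. Letting $j\to\infty$ along these orders recovers the largest $\theta_{l,n}$ and its multiplicity, and then successively the whole multiset of positive $\theta_{l,n}$.

The number of its elements above $\epsilon$ is asymptotic to $N\log\epsilon/\log(1-\mu)$, which determines $N$. Since $b_{l,n}\to1/N$, the value of each sufficiently small element reveals its lag $n$, and hence $b_{l,n}$. Thus $\mathcal D(A')\approx\mathcal D(A)$, and Lemma 5(ii) applies. ∎

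The same linear model shows that conditions of the kind in Assumptions 4 and 5 are needed:

- If $\boldsymbol\xi$ is Gaussian, the distribution depends on the network only through the single number $\sum_{l,n}\theta_{l,n}^2$.
- If a symmetric $A$ with positive entries has an eigenvector $u$ with $u_1=0$, then the combination matrices $A+\epsilon uu^T$, for small $\epsilon$, share the vectors $A^ne_1$ and give the same distribution.
- If a permutation matrix $P$ commutes with $A$, then $(PA)^ne_1$ is a rearrangement of $A^ne_1$, so $PA$ gives the same distribution as $A$.

Theorem 1 concerns identifiability and stability for agents with a common data distribution. Its constants come from compactness and are not explicit, and it does not supply an efficient estimator. By (11), the topology enters the $j$th cumulant of the normalized error $(\boldsymbol w_{1,i}-w^o)/\sqrt\mu$ at order $\mu^{j/2}$. This is why it disappears from the Gaussian limit of [1], even though it can be recovered at every sufficiently small positive step-size.

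## REFERENCES

[1] J. Chen and A. H. Sayed, "On the probability distribution of distributed optimization strategies," in *Proc. IEEE GlobalSIP*, 2013.

[2] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[3] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," *IEEE Trans. Inf. Theory*, 2016 [arXiv:1401.5742].

[4] ——, "Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity," *IEEE Trans. Signal Inf. Process. Netw.*, 2016 [arXiv:1601.07011].

[5] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[6] X. Li, Q. Lei, and W. B. Wu, "Beyond Gaussian calibration: Local inference in decentralized SGD," arXiv:2611.28370, 2026.

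[7] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proc. IEEE*, vol. 108, no. 11, 2020.

[8] C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons, and E. Robeva, "Identifiability in graphical discrete Lyapunov models," arXiv:2601.21818, 2026.

[9] C. O. Recke and N. R. Hansen, "Identifiability and estimation in continuous Lyapunov models," arXiv:2603.17142, 2026.

[10] J. Marcinkiewicz, "Sur une propriété de la loi de Gauss," *Math. Z.*, vol. 44, pp. 612–618, 1939.

[11] V. P. Leonov and A. N. Shiryaev, "On a method of calculation of semi-invariants," *Theory Probab. Appl.*, vol. 4, pp. 319–329, 1959.

[12] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241, 2024.

[13] M. Laurent, "Équations exponentielles-polynômes et suites récurrentes linéaires, II," *J. Number Theory*, vol. 31, pp. 24–53, 1989.

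[14] H. P. Schlickewei and W. M. Schmidt, "The intersection of recurrence sequences," *Acta Arith.*, vol. 72, pp. 1–44, 1995.

[15] C. Godsil, "Controllable subsets in graphs," *Ann. Comb.*, vol. 16, 2012.

[16] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, no. 3, 2020.

[17] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," *SIAM J. Appl. Math.*, vol. 78, no. 1, 2018.
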